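# Constant Price of Anarchy for Interval Scheduling Games from One Public Coin per Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an interval scheduling game, each of $c$ players places the jobs of one color in time, and a machine that serves one color at a time decides which jobs are covered. If the machine maximizes the covered weight, the price of anarchy is $\Theta(c)$. We ask how well a different machine can do when it sees the placement but not the release times, due dates or other constraints behind it. Time is slotted, and the machine may randomize and idle.

Our main result is a polynomial-time policy that announces one fair coin flip per player before play. In every game, the worst coarse correlated equilibrium covers a constant fraction of the optimum, in expectation over these coins. The constant is large but absolute. The announcement cannot be dropped: if constraints may tie a player's jobs together, every policy without one has unbounded price of anarchy.

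For jobs that are constrained separately, we also give policies without an announcement that guarantee pure equilibria. Their pure price of anarchy is $5+\epsilon$ with one job per color, and $O(\log c)$ in general. We do not obtain polynomial running time for the latter.

**Keywords:** Interval scheduling, Coordination mechanisms, Equilibrium inefficiency.

## 1 Introduction

A base station that points its beam in one direction can serve all users in that direction at once. Ravindran Vijayalakshmi, Schröder and Tamir [1] modeled the competition for such a beam as a game. Directions are colors, each player decides when the jobs of its color take place, and the machine then covers as much weight as it can. They showed that this game may have no pure equilibrium, and that even its best pure equilibrium may lose a factor linear in the number of colors.

The operator of a base station does not choose the requests, but it does choose the scheduler. So is the loss caused by selfish placement, or by the machine's response to it?

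If the machine knew where every job is allowed to run, it could compute an optimal placement and refuse all others. The question becomes substantial when the constraints, such as the release times and due dates of [1, Section 7], are known only to the players. The machine then sees a single position for each job. It cannot tell whether a job that is in the way could have gone elsewhere.

We show that the loss can nevertheless be made constant. The machine publicly names a random half of the players *scouts*. Scouts are rarely served, and they earn their service by showing that the time requested by another player could be put to much better use. The machine can then reject such requests. In equilibrium, this clears enough room for the remaining players.

## 2 Model

Time consists of the slots $1,\dots,T$, and an *interval* is a nonempty set of consecutive slots. There are $c$ players. Player $i$ controls the nonempty set $J_i$ of jobs of color $i$. Job $j$ has an integer length $p_j\ge1$ and a weight $w_j>0$. A placement of $J_i$ gives each of its jobs an interval of the right length.

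The strategy set $\Sigma_i$ is an arbitrary nonempty set of placements. A game is *separable* if every job has its own set of allowed intervals and $\Sigma_i$ is the product of these sets. Release times and due dates give separable games.

A *configuration* assigns each slot to a color or leaves it idle. A job is *covered* if all its slots are assigned to its color. A *policy* maps each profile $\sigma$ to a random configuration. It may depend on the jobs' colors, lengths and weights, but not on the sets $\Sigma_i$.

The utility $u_i(\sigma)$ is the expected covered weight of $J_i$, and $\mathrm{val}(\sigma)=\sum_i u_i(\sigma)$. We write $\mathrm{OPT}$ for the largest covered weight over all profiles and configurations.

A distribution $D$ over profiles is a *coarse correlated equilibrium* (CCE) if
$$\mathbb E_{\sigma\sim D}\,u_i(\sigma)\ \ge\ \mathbb E_{\sigma\sim D}\,u_i(\sigma_i',\sigma_{-i})\qquad\text{for all } i \text{ and } \sigma_i'\in\Sigma_i .$$
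Pure and mixed Nash equilibria (NE) are CCE, as are the limits of no-regret play. Our games are finite, so mixed NE exist. Let $\mathrm{val}(D)=\mathbb E_{\sigma\sim D}\mathrm{val}(\sigma)$.

A policy *with an announcement* first draws and publishes a random string $\lambda$, on which its rule may depend. The players then reach any equilibrium of the resulting game. Its price of anarchy is
$$\mathrm{PoA}=\frac{\mathrm{OPT}}{\mathbb E_\lambda\big[\min\{\mathrm{val}(D): D\text{ is a CCE given }\lambda\}\big]}.$$
Thus the worst equilibrium is selected with full knowledge of $\lambda$. For a policy without an announcement, the *pure* price of anarchy compares $\mathrm{OPT}$ with the worst pure NE.

**Example 2.1** (adapted from [1]). Let $T=c-1\ge3$. One player has a job of length $T$ and weight $3$. Each other player has a job of length and weight $1$, placed in slot $1$. If the machine maximizes the covered weight, this is an NE of value $3$, while $\mathrm{OPT}=c-1$. Together the short jobs could displace the long one, but none gains by moving first.

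### 2.1 Our Results

Theorem 4.1 gives a polynomial-time policy that announces one fair coin per player and has $\mathrm{PoA}=O(1)$ in all games. The bound is independent of the numbers of players, jobs and slots, and of the weights. We have not optimized the constant, and the proof gives $5\cdot10^8$. We do not claim that pure NE exist under this policy. Theorem 6.1 extends the result to any number of parallel machines, where the announcement also assigns each player to a machine.

Theorem 5.1 shows that every policy without an announcement has unbounded pure price of anarchy. The games in this lower bound are not separable.

For separable games we give two policies without an announcement under which every sequence of improving moves ends in a pure NE. With one job per color, a small perturbation of the weight-maximizing machine has pure price of anarchy arbitrarily close to $5$ or better (Theorem 5.3). The tight bound in [1] is $(c-1)/2$ for $c\ge5$. With any number of jobs per color we obtain $O(\log c)$, without a polynomial bound on the running time (Theorem 5.4).

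### 2.2 Related Literature

Designing a scheduling policy for the sake of its equilibria goes back to Christodoulou, Koutsoupias and Nanavati [2]; see also [3, 4]. Georgoulaki and Kollias [5] give a coordination mechanism for jobs with time windows in a cost-sharing model. For the games of [1], we know of no published policy with sublinear price of anarchy.

Intervals are a known obstacle to other decentralized methods. Every online algorithm, and hence every posted-price mechanism, loses a factor $\Omega(\log L/\log\log L)$ on intervals of length at most $L$, even with known distributions [6, 7]. Dütting and Kesselheim [8] determine what smoothness arguments can prove for auctions of fixed intervals. Truthful mechanisms without money [9, 10, 11, 12] ask the players for their entire sets of options. Our machine receives one placement from each player and cannot move a job.

We use several known ideas:

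- Sacrificing a random half of the players in order to set thresholds is used in [10]. There the sample reports its options, whereas ours must be induced to expose useful information through its placement.
- Incentives supplied by rare events are familiar from virtual implementation [13].
- Summing over deviations to an optimal profile is the smoothness method [14]. Bounding utility by marginal contribution follows Vetta [15].
- Claim 3.3 and the sweep in Section 5.2 are versions of the local-ratio method [16, 17].
- The leave-one-out identity in Proposition 4.2 is that of the sampling lemma [18].

## 3 Preliminaries

Fix a profile. For an interval $B$, let $w_i(B)$ be the weight of the jobs of $J_i$ placed inside $B$. A *block* of player $i$ is an interval that starts where one of its jobs starts and ends where one of its jobs ends. Blocks carry their owner, and we write $w(B)=w_i(B)$.

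A *packing* is a family of disjoint intervals. Let $W_S$ be the largest weight of a packing of blocks owned by players in $S$. This is the largest weight that the machine can cover for $S$, and it is computable in polynomial time by weighted interval scheduling. Note that $w(J_i)\le W_S\le\mathrm{OPT}$ for $i\in S$.

A *measure* $\mu$ gives nonnegative masses to the slots, and $|\mu|$ is its total mass.

**Claim 3.1.** *Every finite family of intervals has a subfamily that covers the same slots and is a union of two packings.*

*Proof.* Take a minimal subfamily that covers the same slots, and sort it by first slot. If two nonconsecutive members met, a member between them would be redundant. So the odd members and the even members form packings. ∎

**Claim 3.2.** *For each $k$ in a finite set, let $\nu_k$ be a measure, let $Y_k$ be a packing, and let $d_k(B)\le\nu_k(B)$ for $B\in Y_k$. There is a set $\mathcal P$ of pairs $(k,B)$ with $B\in Y_k$, which splits into two packings, such that*
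$$\sum_k\sum_{B\in Y_k}d_k(B)\ \le\sum_{(k,B)\in\mathcal P}\Big(d_k(B)+\sum_{l\ne k}\nu_l(B)\Big).$$

*Proof.* Apply Claim 3.1 to all the pairs to obtain $\mathcal P$. Consider the intervals $B\in Y_l$ with $(l,B)\notin\mathcal P$. They are disjoint, and they are covered by members of $\mathcal P$ whose index differs from $l$. Hence their $d_l$-values sum to at most $\sum_{(k,B)\in\mathcal P,\,k\neq l}\nu_l(B)$. Now sum over $l$. ∎

**Claim 3.3.** *Let $B_1,\dots,B_s$ be intervals sorted by last slot. Starting from the zero measure, step $r$ adds mass to the last slot of $B_r$. Let $a_r$ be the mass in $B_r$ just after step $r$. Then some packing among these intervals has $\sum a_r$ at least the total mass added.*

*Proof.* Go through the intervals backwards, and select each one that is disjoint from those already selected. The last slot of every $B_r$ lies in a selected $B_{r'}$ with $r'\ge r$. So the mass added in step $r$ is counted in $a_{r'}$. ∎

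For a player $k$ and a measure $\mu$, define the *excess*
$$e_k(\mu)=\max_Y\sum_{B\in Y}\big(w_k(B)-\mu(B)\big),$$
where $Y$ ranges over packings of blocks of $k$, including the empty one.

We also build a measure $\nu=\nu_k[\mu]$. Go through the blocks of $k$ by last slot, with ties in a fixed order. If $w_k(B)-\mu(B)-\nu(B)$ is positive, add this amount to $\nu$ at the last slot of $B$. The construction and Claim 3.3 give
$$\mu(B)+\nu_k[\mu](B)\ge w_k(B)\ \text{ for every block }B\text{ of }k,\qquad |\nu_k[\mu]|\le e_k(\mu)\le w(J_k).\tag{1}$$

## 4 A Policy with Constant Price of Anarchy

**Theorem 4.1.** *There is a polynomial-time policy that announces one fair coin per player and has $\mathrm{PoA}\le5\cdot10^8$ in every game.*

The coins divide the players into the set $R$ of *regular* players and the set $S$ of *scouts*. All further random choices are made after the players have moved.

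### 4.1 Turning the Scouts' Placement into Prices

We want a measure of total mass $O(\mathrm{OPT})$ that dominates the weights of the scouts' blocks, and in which each scout's contribution can be identified. We obtain this for a constant fraction of the scouts, by computing a common part from the others.

Start with $\mu=0$ and with the set $F=S$ of *unread* scouts. For $t=\lceil\log_2c\rceil,\dots,2,1$, let $\phi=2^{-t-1}$ and perform two steps.

* **(A)** Read each scout in $F$ independently with probability $\phi$, and remove those read from $F$. Let $\mu'$ be $\mu$ plus the sum of $\nu_k[\mu]$ over the scouts just read.
* **(B)** For $k\in F$, let $U_k$ be the union of the blocks $B$ of $k$ with $w(B)>\mu'(B)/4$. Again read and remove each scout in $F$ independently with probability $\phi$. Let $U$ be the union of the sets $U_k$ of those just read. The new $\mu$ equals $\mu'$ on $U$ and $\mu'/4$ elsewhere.

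Step (A) reduces the excess of the unread scouts, and step (B) reduces the mass.

**Proposition 4.2.** *Each scout remains unread independently with probability at least $1/4$. Given the random choices, the final $\mu$ depends only on the placements of the scouts that were read. For every profile, the final $\mu$ and $F$ satisfy*
$$\mathbb E\Big[|\mu|+\sum_{k\in F}e_k(\mu)\Big]\le80\,W_S .$$

*Proof.* The choice of whom to read does not depend on the profile, and $\prod_{t\ge1}(1-2^{-t-1})^2\ge1/4$. This gives the first two statements.

Let $\Phi=|\mu|+\sum_{k\in F}e_k(\mu)$ at the start of a round, and condition on the past.

*Step (A).* Let $A$ be the set read, and write $\nu_k=\nu_k[\mu]$. By (1), $|\mu'|\le\Phi$. Put
$$f_k=e_k\Big(\mu+\sum_{l\in A\setminus\{k\}}\nu_l\Big).$$
For $k\in A$, take a packing $Y_k$ that attains $f_k$, and let
$$d_k(B)=w_k(B)-\mu(B)-\sum_{l\in A\setminus\{k\}}\nu_l(B).$$
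By (1), $d_k(B)\le\nu_k(B)$. Claim 3.2 bounds $\sum_{k\in A}f_k$ by the weight of two packings of scouts' blocks, and hence by $2W_S$.

The value $f_k$ is independent of whether $k\in A$. Therefore
$$\mathbb E\sum_{k\in F\setminus A}e_k(\mu')=\frac{1-\phi}{\phi}\,\mathbb E\sum_{k\in A}f_k\le\frac{2W_S}{\phi}.$$

*Step (B).* Let $\mu''$ be the new measure. A block $B$ of $k$ with $w(B)>\mu''(B)$ lies in $U_k$, and $\mu''(B)\ge\mu'(B)-\mu'(B\setminus U)$. Thus
$$e_k(\mu'')\le e_k(\mu')+\mu'(U_k\setminus U),\qquad |\mu''|\le|\mu'|/4+\mu'(U).$$
Consider a slot that lies in $N\ge1$ of the sets $U_k$. The expected number of times it is counted in $\mu'(U)+\sum_k\mu'(U_k\setminus U)$ is
$$1+(N-1)(1-\phi)^N\le\sum_{s\ge0}(1-\phi)^s=\frac1\phi .$$
By Claim 3.1 and the definition of $U_k$, we have $\mu'(\bigcup_kU_k)\le8W_S$.

Together, the two steps leave an expected potential of at most
$$\Phi/4+10W_S/\phi=\Phi/4+20\cdot2^tW_S .$$
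So if $\mathbb E\Phi\le80\cdot2^tW_S$ before round $t$, then $\mathbb E\Phi\le80\cdot2^{t-1}W_S$ after it. Initially $\Phi\le cW_S$, and the result follows by induction. ∎

### 4.2 The Policy

Let $K=640$. Given the profile, compute $\mu$ and $F$ as above. Let $\nu_k=\nu_k[\mu]$ for $k\in F$, and define the *price*
$$P=\mu+\sum_{k\in F}\nu_k .$$
A block $B$ of a regular player is *eligible* if $P(B)\le Kw(B)$. Let $X$ be a packing of eligible blocks of maximum weight.

For $k\in F$, call a block $B$ of a regular player *$k$-eligible* if $P(B)-\nu_k(B)\le Kw(B)$. The *reward* of $k$ is
$$r_k=\max_Y\sum_{B\in Y}\min\{w(B),\nu_k(B)\},$$
where $Y$ ranges over packings of $k$-eligible blocks. Let $r_k=0$ for all other players. Thus a scout is rewarded for raising the price of blocks that the other scouts have not already priced out.

The machine does one of the following, each with probability $1/3$.

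1. It assigns the blocks of $X$ to their owners.
2. It assigns the blocks of a packing that attains $W_R$ to their owners.
3. It picks a uniformly random player $k$, and with probability $r_k/w(J_k)$ assigns all slots to $k$.

All other slots are idle. By (1), $r_k\le w(J_k)$, so the third option is well defined.

There are quadratically many blocks, and all measures are supported on last slots of jobs. Each maximization is a weighted interval scheduling problem. Hence the policy runs in polynomial time. For every profile,
$$\mathrm{val}(\sigma)\ge W_R/3,\qquad u_k(\sigma)=\mathbb E[r_k]/(3c)\quad\text{for }k\in S.\tag{2}$$

### 4.3 The Scouts Represent the Regular Players

We will see that a block of weight $\theta$ costs each regular player at most $\theta$, since a player with more at stake can displace it. It also offers each scout a reward of at most $\theta$. We must therefore compare two capped sums. The blocks are chosen after the announcement, so the comparison has to hold for all intervals and all caps at once.

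Partition the real segment $[0,M)$ into finitely many segments, each with a color. For a segment $I$, let $a_i(I)$ be the total length of color $i$ in $I$. For a set $A$ of colors, let
$$h_A(I,\theta)=\sum_{i\in A}\min\{\theta,a_i(I)\}.$$

**Proposition 4.3.** *Let each color independently join $R$ with probability $1/2$, join $F$ with probability at least $1/8$, and otherwise join neither. There is a random variable $Z\ge0$ with $\mathbb EZ\le M/8$ such that, for all disjoint segments $I_1,\dots,I_s$ and all $\theta_1,\dots,\theta_s\ge0$,*
$$\sum_rh_R(I_r,\theta_r)\le3072\sum_rh_F(I_r,\theta_r)+2^{25}\sum_r\theta_r+Z .$$

*Proof.* A *cell* is a segment obtained from $[0,M)$ by repeated halving. The density of color $i$ in a cell $v$ is $a_i(v)/|v|$.

*Few sets of dense colors occur.* Fix $j\ge2$, and let $\eta=2^{-j}$. Walk from $[0,M)$ down to a cell $v$, maintaining a set of colors that is initially empty. A color enters when its density is at least $2\eta$, and leaves when its density is at most $\eta$. Let $H_j(v)$ be the set on reaching $v$. It does not depend on $R$ or $F$.

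Now walk down the cells that contain a uniformly random point. The density of color $i$ is a nonnegative martingale, with some initial value $m_i$, and $\sum_im_i=1$. By the maximal inequality, the color ever enters with probability at most $m_i/(2\eta)$. After each exit, it enters again with conditional probability at most $1/2$.

So the expected number of entries, over all colors, is at most $1/\eta$. There are no more exits than entries. Hence the walk meets at most $2^{j+1}$ distinct nonempty sets $H_j(v)$ in expectation.

*These sets are usually balanced.* Call a cell $v$ *balanced* if
$$|H_j(v)\cap R|\le6\,|H_j(v)\cap F|+30j\qquad\text{for all }j\ge2 .$$
For each color $i$,
$$\mathbb E\exp\big(\tfrac1{10}(\mathbf 1_{i\in R}-6\cdot\mathbf 1_{i\in F})\big)\le\tfrac12e^{0.1}+\tfrac38+\tfrac18e^{-0.6}<1 .$$
So a fixed set violates the $j$-th inequality with probability at most $e^{-3j}$. Let $N$ be the union of the unbalanced cells. A union bound along each walk gives
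$$\mathbb E|N|\le M\sum_{j\ge2}2^{j+1}e^{-3j}\le M/16 .$$

*Balanced cells.* Let $v$ be balanced, let $\ell=|v|$, and let $0<x<\ell$. Choose $j\ge2$ with $2\eta\ell\le x<4\eta\ell$. Every color with $a_i(v)>x$ belongs to $H_j(v)$, and every color in $H_j(v)$ has $a_i(v)>x/4$. Also, $30j\le66\cdot2^{j/2-1}\le66\sqrt{\ell/x}$. Therefore
$$|\{i\in R:a_i(v)>x\}|\le6\,|\{i\in F:a_i(v)>x/4\}|+66\sqrt{\ell/x}.$$
This also holds trivially for $x\ge\ell$. Integrating over $0<x<\theta$ gives
$$h_R(v,\theta)\le24\,h_F(v,\theta)+132\sqrt{\theta\ell}\le24\,h_F(v,\theta)+2^{18}\theta+\ell/32 .$$

*Arbitrary segments.* Given a nonempty segment $I$, choose the cell length in $(|I|/128,\,|I|/64]$. At most $128$ cells of this length lie inside $I$, and they miss a length of at most $|I|/32$.

The function $h_R(\cdot,\theta)$ is subadditive and bounded by length, and $h_F(\cdot,\theta)$ is monotone. Apply the last display to the balanced cells, and bound everything else by its length. We obtain
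$$h_R(I,\theta)\le3072\,h_F(I,\theta)+2^{25}\theta+|I|/16+|I\cap N| .$$
The proposition follows with $Z=M/16+|N|$. ∎

### 4.4 Equilibrium Inefficiency

*Proof of Theorem 4.1.* Before any coin is tossed, fix an optimal profile $\sigma^*$ and a packing $O$ of its blocks with total weight $\mathrm{OPT}$. Weights of blocks in $O$ always refer to $\sigma^*$. Let $O_i$ be the part of $O$ owned by player $i$.

Fix the announcement and a CCE $D$. Until the last step, expectations are over $\sigma\sim D$ and the machine's later choices. For an interval $B$, let $o_i(B)$ be the weight of the blocks of $O_i$ contained in $B$. For a set $A$ of players, define
$$\Gamma_A=\sum_{B\in X}\sum_{i\in A}\min\{w(B),o_i(B)\}.$$

**Claim 4.4.** $\ 3\,\mathrm{val}(D)\ge\sum_{i\in R}w(O_i)-\mathrm{OPT}/8-\mathbb E\Gamma_R-3\,\mathbb EW_R$.

*Proof.* Fix $\sigma$ and the random choices of Section 4.1. Let a regular player $i$ deviate to $\sigma_i^*$. This does not change $P$. Let $O_i'$ consist of the blocks $Q\in O_i$ with $P(Q)\le Kw(Q)$. Let $X_i$ be the part of $X$ owned by $i$, and let $t_i(B)$ be the weight of the blocks of $O_i'$ that meet $B$.

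Start from $(X\setminus X_i)\cup O_i'$. For each $B\in X\setminus X_i$, delete $B$ if $w(B)\le t_i(B)$. Otherwise delete the blocks of $O'_i$ that meet $B$. What remains is a packing of blocks that are eligible after the deviation. Its weight is at least $w(X)+g_i$, where
$$g_i=w(O_i')-w(X_i)-\sum_{B\in X}\min\{w(B),t_i(B)\}.$$
In the machine's new packing, the blocks of the other players weigh at most $w(X)$, because they were available before. So the blocks of $i$ in it weigh at least $g_i$. The CCE condition gives $3\,\mathrm{val}(D)\ge\mathbb E\sum_{i\in R}g_i$.

The blocks of $O$ are disjoint, so those with $P(Q)>Kw(Q)$ weigh at most $|P|/K$ in total. By (1) and Proposition 4.2, $\mathbb E|P|/K\le\mathrm{OPT}/8$.

At most two blocks of $O$ meet a given $B$ without lying inside it. Hence
$$\sum_{i\in R}\sum_{B\in X}\min\{w(B),t_i(B)\}\le\Gamma_R+2w(X).$$
Finally, $\sum_iw(X_i)=w(X)\le W_R$. ∎

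**Claim 4.5.** $\ \mathbb E\Gamma_F\le(3K+2)\,\mathbb EW_R$.

*Proof.* Again fix $\sigma$ and the random choices. We first bound the actual rewards. Apply Claim 3.2 to packings that attain the rewards $r_k$, with $d_k(B)=\min\{w(B),\nu_k(B)\}$. A $k$-eligible block satisfies
$$d_k(B)+\sum_{l\in F\setminus\{k\}}\nu_l(B)\le(K+1)\,w(B).$$
Thus $\sum_kr_k\le2(K+1)W_R$.

Now let $k\in F$ deviate to $\sigma_k^*$, and let $\nu_k'$ and $r_k'$ be its new measure and reward. The deviation changes neither $\mu$ nor any $\nu_l$ with $l\neq k$. So every block of $X$ is still $k$-eligible. By (1), $\nu_k'(Q)\ge w(Q)-\mu(Q)$ for $Q\in O_k$. Taking $Y=X$ gives
$$r_k'\ge\sum_{B\in X}\Big(\min\{w(B),o_k(B)\}-\sum_{Q\in O_k,\;Q\subseteq B}\mu(Q)\Big).$$
The blocks of $O$ are disjoint, and $\mu(B)\le Kw(B)$ for $B\in X$. Hence $\sum_{k\in F}r_k'\ge\Gamma_F-KW_R$.

By (2), the CCE conditions of the scouts imply $\mathbb E\sum_{k\in F}r_k'\le\mathbb E\sum_{k\in F}r_k$. The claim follows. ∎

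Lay out the blocks of $O$ in time order along $[0,\mathrm{OPT})$, giving each its owner's color and a length equal to its weight. The blocks contained in any $B\in X$ form a segment, and these segments are disjoint. Proposition 4.3, with caps $w(B)$, gives
$$\Gamma_R\le3072\,\Gamma_F+2^{25}W_R+Z .$$
Here $Z$ depends only on $O$, $R$ and $F$.

Combine this with the two claims and with $\mathbb EW_R\le3\,\mathrm{val}(D)$. For every CCE $D$,
$$\Big(3+3\big(3+3072\cdot1922+2^{25}\big)\Big)\mathrm{val}(D)\ \ge\ \sum_{i\in R}w(O_i)-\frac{\mathrm{OPT}}8-\mathbb E[Z\mid R].$$
The right side does not depend on $D$. Its expectation over the announcement is at least $(\frac12-\frac18-\frac18)\mathrm{OPT}=\mathrm{OPT}/4$. The coefficient on the left is less than $1.2\cdot10^8$. ∎

## 5 Policies without an Announcement

### 5.1 A Lower Bound

Small rewards can direct a scout because it knows that it has nothing else to gain. Without an announcement, the machine must give substantial service at every profile, and this service can hold players in bad positions.

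**Theorem 5.1.** *Every policy without an announcement has unbounded pure price of anarchy over games, not necessarily separable, with at most two strategies per player.*

*Proof.* Suppose that the pure price of anarchy is at most an integer $\rho$. Let $g=32\rho^2$, $\delta=1/(4\rho g)$ and $h=24\rho/\delta$. For $k=1,\dots,h$, define $\pi_k=q_1\cdots q_{k-1}$ and $q_k=\pi_k/(4h)$, where $\pi_1=1$. We keep these numbers fixed and let an integer $d$ tend to infinity.

*The players.* Split an interval of length $d^h$ recursively into $d$ equal parts, so that level $k$ has $d^k$ *nodes*. For $k=1,\dots,h$ there are $d^k$ players of level $k$. Each has total weight $\omega_k=1/(\pi_kd^k)$, divided equally among $g$ jobs that have the length of a level-$k$ node.

Draw a profile $\sigma$ by placing each player of level $k$ independently as follows.

* With probability $q_k$ it is *seated*: all its jobs occupy one uniformly random node of level $k$.
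* With probability $\pi_k/2$ it is *waiting*: one job lies in an area that no other player uses, and its other jobs are parked.
* Otherwise all its jobs are parked.

All parked jobs start in one common slot, away from everything else.

Call a node *free* if nobody is seated at it, but somebody is seated at each of its proper ancestors of level at least $1$. Free nodes are pairwise disjoint. By a second-moment calculation, the fraction of free nodes at level $k$ tends in probability to
$$e^{-q_k}\prod_{l<k}(1-e^{-q_l})\ \ge\ \pi_k\Big(1-\sum_{l\le k}q_l\Big)\ \ge\ \tfrac34\pi_k .$$
The expected seated weight is $1/4$, and the expected waiting weight is $h/2$. So with probability $1-o(1)$ the profile is *typical*, in the following sense.

* Each level $k$ has at least $\frac23\pi_kd^k$ free nodes, and fewer waiting players than that.
* The waiting players have total weight $U\ge h/3$.
* No configuration covers weight more than $1$ outside the private areas.

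*Taking a free node rarely pays.* For a node $v$ of level $k$, let $\alpha(v)$ count the ways to choose a seated player at each of its ancestors of levels $1,\dots,k-1$. Let $\beta(v)$ count the ways to choose a path from $v$ down to level $h$, with a seated player at each node of the path below $v$.

For a player $i$ of level $k$, let $x_i(v)$ be the probability that its jobs are covered if it alone moves to $v$. Define
$$y_k=\frac1{\pi_kd^{2k}}\sum_{i,v\text{ of level }k}\mathbb E[\alpha(v)x_i(v)].$$

A *chain* is a choice of one seated player per level along a path. At most one player of a chain is covered at a time. Hence
$$\sum_k\ \sum_{i,v\text{ of level }k}\mathbf 1[i\text{ is seated at }v]\,\alpha(v)\beta(v)x_i(v)\ \le\ \text{the number of chains}.$$
The indicator has mean $q_k/d^k$ and is independent of the other three factors. For every $k$ and every $v$ of level $k$, the expected number of chains equals $\pi_kq_kd^k\,\mathbb E\beta(v)$.

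Moreover, $\mathbb E\alpha(v)=\pi_k$, and $\beta(v)$ is independent of $\alpha(v)$. The ratio $\beta(v)/\mathbb E\beta(v)$ has variance $O(1/d)$, since only paths through the same child of $v$ are positively correlated. Taking expectations and using $0\le x_i(v)\le1$, we get $\sum_ky_k\le1+o(1)$.

In a typical profile, assign the waiting players uniformly at random to distinct free nodes $v_i$ of their levels. Free nodes have $\alpha(v)\ge1$, and the event that $i$ is waiting is independent of $\alpha(v)x_i(v)$. Therefore
$$\mathbb E\Big[\mathbf 1[\text{typical}]\sum_{i\text{ waiting}}w(J_i)\,x_i(v_i)\Big]\le\sum_k\omega_k\cdot\frac{\pi_k}2\cdot\frac{\pi_kd^{2k}y_k}{\frac23\pi_kd^k}=\frac34\sum_ky_k .$$
For large $d$ we can thus fix a typical $\sigma$ and an assignment with $\sum_iw(J_i)x_i(v_i)\le1$. The waiting players with $x_i(v_i)>\delta$ then weigh at most $1/\delta\le U/(8\rho)$.

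*The bad equilibrium.* In the game whose only profile is $\sigma$, the optimum is at least $U/g$. So $\mathrm{val}(\sigma)\ge U/(g\rho)$. The private areas contribute at least $U/(g\rho)-1\ge U/(2g\rho)$ of this value.

It follows that the waiting players whose private job is covered with probability at least $1/(4\rho)$ weigh at least $U/(4\rho)$. Each of them has utility at least $\delta\,w(J_i)$. Those among them with $x_i(v_i)\le\delta$ weigh at least $U/(8\rho)$.

Give each of these last players the second strategy of moving to $v_i$, and let every other player have only its strategy in $\sigma$. Then $\sigma$ is a pure NE with
$$\mathrm{val}(\sigma)\le U/g+1\le2U/g,\qquad \mathrm{OPT}\ge U/(8\rho).$$
The ratio is at least $2\rho$, a contradiction. ∎

### 5.2 One Job per Color

In the rest of this section, games are separable. A player can then move its unused jobs without disturbing those that are served. Write $W(\sigma)$ for the largest weight that can be covered in $\sigma$.

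The *sweep* examines all pairs $(i,B)$ of a player and an interval, ordered by last slot, then by length, then by player. It maintains a measure $p$, initially zero, and all jobs start unmarked. Let $a$ be the weight of the unmarked jobs of $J_i$ inside $B$.

* If $a>2p(B)$, the sweep marks these jobs, adds $a-p(B)$ to the last slot of $B$, and records $a$.
* Otherwise it records $0$.

Let $\psi(\sigma)$ be the vector of records. We compare such vectors lexicographically.

**Claim 5.2.** *(i) Suppose that a player moves only unmarked jobs. If one of them becomes marked, then $\psi$ increases. Otherwise the sweep is unchanged.*

*(ii) Let $E$ be a set of jobs. If no player can increase $\psi$ by moving unmarked jobs outside $E$, then $\mathrm{OPT}\le w(E)+4W(\sigma)$.*

*Proof.* (i) The moved jobs contributed to no positive record before the move. So the two sweeps agree until a moved job is marked, and at that step the new record is larger.

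(ii) By Claim 3.3, the final measure has $|p|\le W(\sigma)$. The marked jobs weigh at most $2|p|$.

Let $Q$ be a block of player $i$ in an optimal packing of an optimal profile. Consider the jobs counted in $Q$ that are unmarked and outside $E$, and move them to their optimal positions. By (i), the sweep is unchanged and none of them is marked at $(i,Q)$. So they weigh at most $2p(Q)$. Summing over $Q$ gives $\mathrm{OPT}\le w(E)+4|p|$. ∎

**Theorem 5.3.** *For every $0<\epsilon<1/2$ there is a polynomial-time policy without an announcement for games with one job per color, under which every sequence of improving moves is finite and the pure price of anarchy is at most $5/(1-\epsilon)$.*

*Proof.* Order the sets of jobs by weight, breaking ties lexicographically by incidence vector. Let $X(\sigma)$ be the best set of disjoint jobs. With probability $1-\epsilon$ the machine covers $X(\sigma)$. Otherwise it picks a uniformly random job, and covers it if it is marked and not in $X(\sigma)$. A job can be marked only at its own interval, so the sweep takes polynomial time.

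The possible utilities of job $j$ are $0$, $\epsilon w_j/c$ and $(1-\epsilon)w_j$. Hence there are two kinds of improving moves.

* A job enters $X$. The old set is still available, so $X$ improves.
* An unmarked job becomes marked while staying outside $X$. Then $X$ is unchanged and $\psi$ increases.

Thus $(X,\psi)$ increases lexicographically with every improving move.

In an NE, no unmarked job outside $X$ can become marked. Claim 5.2 with $E=X$ gives $\mathrm{OPT}\le5W(\sigma)\le5\,\mathrm{val}(\sigma)/(1-\epsilon)$. ∎

### 5.3 Arbitrary Number of Jobs per Color

**Theorem 5.4.** *There is a policy without an announcement, not necessarily computable in polynomial time, with the following property. In every separable game, every sequence of improving moves is finite and the pure price of anarchy is at most $56(\lceil\log_2c\rceil+1)$.*

*Proof.* Let $L=\lceil\log_2c\rceil$, and let $b_\ell=2^{-\ell}\max_iw(J_i)$ for $0\le\ell\le L$. A set of players is *$\ell$-feasible* if one configuration gives each of them covered weight at least $b_\ell$, counting only jobs lighter than $2b_\ell$. Order the sets of players by size, with ties in a fixed order. Let $X_\ell(\sigma)$ be the best $\ell$-feasible set. Let $b(i)$ be the largest $b_\ell$ with $i\in X_\ell$, or $0$ if there is none.

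Order the vectors $(X_0,\dots,X_L,\psi)$ lexicographically. There are finitely many placements, so this order can be represented by a function $\Psi(\sigma)\in[0,1]$. The policy gives player $i$ the utility
$$u_i(\sigma)=\frac{b(i)}{2(L+1)}+\delta\,\Psi(\sigma),$$
where $0<\delta<b_L/(2(L+1))$ and $\sum_i\delta/w(J_i)\le1/2$.

To realize the first term, use the configuration of each $X_\ell$ with probability $1/(2(L+1))$, and idle each color's slots with a suitable probability. To realize the second, assign all slots to player $i$ with probability $\delta\Psi(\sigma)/w(J_i)$.

*Convergence.* Suppose that a move of player $i$ raises $b(i)$ to $b_\ell$. For $k<\ell$, the set $X_k$ omits $i$ both before and after the move, so it is unchanged. The old $X_\ell$ omits $i$ and remains feasible, so $X_\ell$ improves. Hence $\Psi$ increases. By symmetry, a move that lowers $b(i)$ lowers $\Psi$. It follows that a move is improving exactly when it increases $\Psi$.

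*Inefficiency.* Let $\sigma$ be an NE, and let $Y=\sum_\ell b_\ell|X_\ell|$. For each $\ell$ and each $i\in X_\ell$, take a minimal set of counted jobs of weight at least $b_\ell$ in the configuration of $X_\ell$. Such a set weighs less than $2b_\ell$, so the union $E$ of these sets weighs at most $2Y$.

Moving jobs outside $E$ keeps every $X_\ell$ feasible. Since $\sigma$ is an NE, no such move increases $\psi$. Claim 5.2 gives $\mathrm{OPT}\le2Y+4W(\sigma)$.

Consider a configuration that attains $W(\sigma)$. The players whose covered weight lies in $[b_\ell,2b_\ell)$ form an $\ell$-feasible set. Those below $b_L$ receive at most $cb_L\le b_0\le Y$ in total, where the last step holds because $X_0$ is nonempty. Thus $W(\sigma)\le3Y$ and $\mathrm{OPT}\le14Y$.

Finally, $\sum_ib(i)\ge Y/2$, so $\mathrm{val}(\sigma)\ge Y/(4(L+1))$. ∎

## 6 Extension: Parallel Machines

Suppose that there are $m$ identical machines, as for a base station with $m$ simultaneous beams. A job is covered if some machine is assigned to its color throughout its interval.

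**Theorem 6.1.** *For every $m$ there is a polynomial-time policy that announces a machine and a coin for each player, and whose $\mathrm{PoA}$ is at most $e$ times the bound of Theorem 4.1.*

*Proof.* Assign each player independently to a uniformly random machine, and run the policy of Section 4 on each machine separately. A CCE of the whole game induces a CCE on each machine. So it suffices to show that the optima of the $m$ subgames sum to at least $\mathrm{OPT}/e$ in expectation.

Fix an optimal solution. For each color, split the slots in which it holds some machine into maximal intervals. Every covered job lies in one such interval of its color. Every slot lies in at most $m$ of the intervals, all of different colors.

Keep an interval if no other interval that contains its first slot has its owner assigned to the same machine. This happens with probability at least $(1-1/m)^{m-1}\ge1/e$. Of two overlapping intervals, one contains the first slot of the other. Hence the intervals kept on each machine are disjoint. ∎

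## 7 Conclusion and Directions for Future Work

The linear inefficiency of interval scheduling games is a property of the machine's policy. A machine that announces one coin per player keeps every coarse correlated equilibrium within a constant factor of the optimum, in expectation over the coins, without being told any player's constraints. For general strategy sets, no policy without an announcement achieves this.

Three questions remain. Can a single policy combine a constant price of anarchy with guaranteed pure equilibria when colors have many jobs? Is an announcement necessary when the only constraints are release times and due dates? And how small can the constant of Theorem 4.1 be made?
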